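\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A Classification of All Extrapolations Under the ReLU Neural Tangent Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU MLP in the NTK regime is asymptotically linear along rays, and it has been proposed that it is quadratic near the origin when its training data are far away. We determine all the shapes that it can take away from its data. The answer depends on the depth and on the parity of the input dimension. With at least two hidden layers, or in even dimension, every continuous function is a limit of extrapolations. With one hidden layer in odd dimension, the limits are exactly the solutions of an explicit elliptic equation, which has no polynomial solution of degree two or more. In dimension at least three, no incorrect label is needed to attain these limits. All of them arise from noise-free samples of any polynomial of degree at least two, taken arbitrarily far away in an arbitrarily narrow cone. They also arise from noise-free samples of a linear classifier in a small ball on its decision boundary. In particular, a two-layer network can be taught to extrapolate $|x|^2$ to the origin in $\R^4$, while in $\R^3$ no data outside the test ball can achieve this. One more layer removes the obstruction.
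\end{abstract}

\section{Introduction}

Xu et al.\ \cite{xu} prove that a two-layer ReLU multilayer perceptron (MLP), trained in the \textit{neural tangent kernel} (NTK) regime, becomes linear along every ray from the origin. They offer this as evidence that gradient descent constrains a network outside its data. Kim \cite{kim} observes that the kernel is not translation invariant and reverses the configuration: the evaluation point stays near the origin while the training set is sent to infinity. Theorem 1 of \cite{kim} asserts that the predictor then becomes quadratic. Both papers study instances of one question. \textit{What laws does training impose on a wide ReLU network in a region that contains no data?}

We answer this question for bounded regions, by finding all constraints that hold uniformly over training sets and survive passage to a limit. For a deep network there are none, and for a two-layer network in even dimension there are none. A two-layer network in odd dimension obeys exactly one, a linear elliptic equation. That equation excludes every nonzero quadratic term, so a properly quadratic limit, as asserted in \cite{kim}, cannot occur in odd dimension.

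One might expect further constraints when the labels come from a simple target. We show that there are none for any polynomial target of degree at least two, or for a linear classifier. The \textit{positions} of correctly labeled examples suffice to produce every extrapolation that arbitrary labels could produce. This remains true if the training set must contain any prescribed finite collection of examples outside the test region.

Section 2 gives the setup. Section 3 states Theorem 1, two corollaries and four lemmas. The NTK gram matrix of a shrinking cluster is analyzed in \S A.1, the lemmas are proved in \S A.2--\S A.5, and the theorem and corollaries are proved in \S A.6. No result of \cite{kim} or \cite{xu} is used in the proofs.

\section{Preliminaries}

\textbf{Background on NTK:} Let $d\ge2$, and consider a ReLU MLP with $L\ge1$ hidden layers. As in \cite{kim,xu}, the bias enters through the augmented input $\hat x=[x\,|\,1]$. Let $S$ be the unit sphere of $\R^{d+1}$. The map $\iota(x)=\hat x/|\hat x|$ identifies $\R^d$ with the open upper hemisphere $S_+$, and the equator consists of the points at infinity. The arc-cosine kernels \cite{cho} are
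\[
\kappa_0(u)=1-\frac{\arccos u}{\pi},\qquad \kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}{\pi}.
\]
Up to a constant factor, the NTK \cite{jacot,bm} is $K(x,x')=|\hat x||\hat x'|\,k(\iota(x)\cdot\iota(x'))$, where $k=k_L$ and
\begin{equation}\label{rec}
u_0=k_0=u,\qquad u_{l+1}=\kappa_1(u_l),\qquad k_{l+1}=k_l\,\kappa_0(u_l)+u_{l+1}.
\end{equation}
The two-layer kernel of \cite{kim,xu} is the case $L=1$. A \textit{training set} is a finite set $D=\{(x_i,y_i)\}$ with distinct inputs. Its \textit{predictor} $f_D$ is the unique linear combination of the functions $K(\cdot,x_i)$ with $f_D(x_i)=y_i$. This is the function learned at infinite width by gradient descent on the squared loss from zero initial output \cite{jacot}.

\medskip\noindent\textbf{Problem Setup:} A \textit{test region} is a nonempty compact set $V\subset\R^d$ with connected complement, such as a closed ball about the origin. Let $U\subset\R^d\setminus V$ be nonempty and open. Training examples are selected from a \textit{pool} $\cR\subset U\times\R$ of one of three kinds.
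\begin{enumerate}
\item[(P1)] \textit{Exact labels of a superlinear target, $d\ge3$.} Here $U=\{x\in\mathcal C:|x|>T\}$ for an open cone $\mathcal C$, and $\cR=\{(x,g(x)):x\in U\}$. The target $g$ is continuous and polynomially bounded, and $g(x)/|\hat x|$ is unbounded on $U\cap\mathcal C'$ for every nonempty open cone $\mathcal C'\subset\mathcal C$. Every polynomial of degree at least two qualifies, since its leading form is nonzero on a dense set.
\item[(P2)] \textit{Exact labels of a linear classifier, $d\ge3$.} Here $U$ meets a hyperplane $\{w\cdot x=b\}$, and $\cR=\{(x,\mathbb I(w\cdot x\ge b)):x\in U\}$.
\item[(P3)] \textit{Two candidate labels, $d\ge2$.} Here $U$ is arbitrary, $g_0<g_1$ are continuous on $U$, and $\cR=\{(x,g_j(x)):x\in U,\ j=0,1\}$. Examples are the labels $\pm1$, and the labels $g$ and $g+\varepsilon$.
\end{enumerate}

\noindent\textit{Clarifying the Training Data:} In \cite{kim}, one fixed realization $\varphi$ is translated to $\varphi-tv$. Since we seek laws common to all training sets, we allow the realization and its size to depend on $t$.

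\medskip\noindent\textit{Clarifying the Notation:} A function $f$ on $\R^d$ corresponds to the function $F$ on $S_+$ given by $F(\iota(x))=f(x)/|\hat x|$. An example $(x,y)$ corresponds to $(\iota(x),y/|\hat x|)$. Then $f_D$ corresponds to the interpolant $F_D$ built from the functions $k_q(X)=k(X\cdot q)$. On the sphere, a training set means any finite subset of $S\times\R$ in which no two inputs are equal or antipodal.

\subsection{Related Work}

The closest works on extrapolation are \cite{xu,kim}. Universal approximation by the NTK \cite{ji} does not address our question, because it does not require the kernel centers to avoid the test region or the labels to be correct. Deep and shallow ReLU NTKs have essentially the same reproducing kernel Hilbert space (RKHS) \cite{bb,cx}. Theorem 1 shows that in odd dimension they nevertheless have different extrapolations. Chen and Xu \cite{cx} continue the deep kernel slightly beyond the unit disc, whereas we continue it to infinity. Steering a model with correctly labeled examples is studied experimentally as clean-label poisoning \cite{shafahi}.

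Several of our tools have classical sources. Deducing approximation from unique continuation by duality is the method of Lax and Malgrange \cite{lax,mal}. Lemma 1 is a property of the type called antilocality \cite{sg}. The first case of Lemma 2 is an analogue of the theorem of Dipierro, Savin and Valdinoci \cite{dsv} for the fractional Laplacian; see also \cite{gsu}. The parity of the dimension is known to govern locality for L\'evy's Brownian motion \cite{mckean} and for the inversion of the cosine transform \cite{gw,nrz}. Our two-layer equation comes from the known multipliers of that transform \cite{opr}. The appearance of the distance kernel in \S A.1 is an instance of the flat limit of finitely smooth kernels \cite{song}. To our knowledge, the classification, the antilocality of deep NTKs, and the realization of all limits with exact labels are new.

\section{Theoretical Contributions}

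Let $\Delta$ be the Laplace--Beltrami operator of $S$. For odd $d$, define
\begin{equation}\label{P}
\cP=\prod_{j\in\{-1,1,3,\dots,d\}}\bigl(j(d-1-j)-\Delta\bigr),
\end{equation}
except that the factor $j=3$ is omitted when $d=7$. For example, $\cP=(\Delta+3)^2(1-\Delta)$ when $d=3$. Call a smooth function $f$ on an open subset of $\R^d$ \textit{admissible} if $\cP F=0$. Affine functions are admissible, since they correspond to spherical harmonics of degree one. For a test region $V$, put
\[
\cE(V)=\begin{cases}
C(V)&\text{if $L\ge2$ or $d$ is even},\\
\text{the closure in $C(V)$ of the functions admissible near $V$}&\text{if $L=1$ and $d$ is odd}.
\end{cases}
\]

\begin{theorem}
Let $V$ be a test region.
\begin{enumerate}
\item[(a)] Every training set $D$ with inputs outside $V$ satisfies $f_D|_V\in\cE(V)$.
\item[(b)] Let $\cR$ be a pool of kind (P1), (P2) or (P3), and let $D_0$ be any training set, possibly empty, with inputs outside $V$. For every $h\in\cE(V)$ and $\varepsilon>0$ there is a training set $D\supset D_0$ with $D\setminus D_0\subset\cR$ and $\sup_V|f_D-h|<\varepsilon$.
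\item[(c)] If $L=1$, $d$ is odd and $V$ has an interior point, then $\cE(V)$ contains no polynomial of degree at least two.
\end{enumerate}
\end{theorem}

\begin{corollary}[Extrapolation at the origin]
Fix a unit vector $v$. Consider sequences of training sets $D_t$ in either of the following settings.
\begin{enumerate}
\item[(i)] $d\ge3$, the inputs satisfy $|x|>t$ and $|x/|x|+v|<1/t$, and the labels are the exact values of a fixed polynomial $g$ of degree at least two.
\item[(ii)] $d\ge2$, the inputs are $\varphi_t-tv$ with $\varphi_t$ in the unit ball, and the labels are within $1/t$ of the values of a fixed continuous function $g$.
\end{enumerate}
The set of locally uniform limits of $f_{D_t}$ as $t\to\infty$ is $C(\R^d)$ if $L\ge2$ or $d$ is even. Otherwise it is the set of admissible functions on $\R^d$. In (i), the target $g$ is itself a limit if and only if $L\ge2$ or $d$ is even.
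\end{corollary}

\begin{corollary}[Independent samples]
For each test region $V$ and pool $\cR$ there is a probability distribution on $\cR$ with the following property. Almost surely, the predictors fitted to the first $n$ independent draws, $n=1,2,\dots$, form a dense subset of $\cE(V)$.
\end{corollary}

\begin{remark}
Superlinearity cannot be dropped from (P1). An affine target $g$ lies in the RKHS, and $f_D$ is an orthogonal projection of it. Hence $|f_D(x)|\le\|g\|\sqrt{K(x,x)}$ for every exactly labeled $D$.
\end{remark}

\noindent\textit{Theorem 1 Proof Sketch:} Lemmas 1 and 2 settle the problem for unrestricted labels. By duality, the issue is whether a nonzero measure on $V$ can have a potential that vanishes outside $V$. For deep networks we continue the kernel to large complex angles, where composing two layers creates a logarithm that no such measure can annihilate.

Lemmas 3 and 4 remove the need to choose labels. Seen from a distance, a suitable small cluster of examples acts as a single example whose label is a weighted average of theirs. Some of the weights are negative, and this lets clusters from the pool imitate arbitrary labels along an arc. For (P1) the arc lies at infinity. Finally, we use the arc to make the approximant of Lemma 2 take correct labels at its own centers, while barely changing it on $V$.

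\begin{lemma}
Suppose that $L\ge2$ or $d$ is even. Let $\mu$ be a finite signed measure on a compact set $W\subset S_+$. If the potential $u(Y)=\int k(X\cdot Y)\,d\mu(X)$ vanishes outside $W\cup-W$, then $\mu=0$.
\end{lemma}

\begin{lemma}
Let $V$ be a test region and let $O\subset\R^d\setminus V$ be nonempty and open. The closed linear span of $\{K(\cdot,x):x\in O\}$ in $C(V)$ is $\cE(V)$.
\end{lemma}

A set $\cR\subset S\times\R$ \textit{imitates} an example $(p,y)$ if the following holds. For every training set $E$ whose inputs avoid $\pm p$, every compact $W\subset S\setminus\{\pm p\}$ and every $\varepsilon>0$, there is a finite $C\subset\cR$, with inputs within $\varepsilon$ of $p$, such that $E\cup C$ is a training set and
\[
\sup_W\bigl|F_{E\cup C}-F_{E\cup\{(p,y)\}}\bigr|<\varepsilon.
\]
The point $p$ is \textit{free} if $\cR$ imitates $(p,y)$ for every $y\in\R$.

\begin{lemma}
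For each pool, the closure of $\iota(U)$ contains an open great-circle arc of free points. The arc lies on the equator for (P1), and in $\iota(U)$ for (P2) and (P3).
\end{lemma}

\begin{lemma}
Let $\gamma$ be an open great-circle arc, let $p\in\gamma$, and let $W\subset S\setminus\{\pm p\}$ be compact. There is a neighborhood $O$ of $p$ such that, for each $N$ and a dense set of tuples $(q_1,\dots,q_N)\in O^N$, the following holds. For all $y\in\R^N$ and $\varepsilon>0$, some $F\in\operatorname{span}\{k_q:q\in\gamma\}$ satisfies $\sup_W|F|<\varepsilon$ and $|F(q_j)-y_j|<\varepsilon$ for all $j$.
\end{lemma}

\section{Conclusion}

On a test region, the only closed constraint shared by all ReLU NTK extrapolations is the equation $\cP F=0$, and it holds only for two-layer networks in odd dimension. Correct labels from a nonlinear polynomial or a linear classifier add no constraint when $d\ge3$. Guarantees of extrapolation for these targets must therefore restrict the number or the placement of the samples.

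Our training sets are specially constructed, as is the distribution in Corollary 2. We give no bound on their size and make no claim about typical samples. We also leave open the exact-label pools in dimension two, and networks with additional biases in later layers.

\clearpage
\appendix
\section{Proofs}

\subsection{The NTK Gram Matrix of a Shrinking Cluster}

We first record three properties of the kernel.

\medskip\noindent\textit{The cusp.} Put $\tilde k(\theta)=k(\cos\theta)$ and $\beta(\theta)=\kappa_1(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$. Then \eqref{rec} becomes
\begin{equation}\label{angle}
\theta_0=\theta,\qquad\cos\theta_{l+1}=\beta(\theta_l),\qquad
\tilde k(\theta)=\sum_{l=0}^L\cos\theta_l\prod_{j=l}^{L-1}\frac{\pi-\theta_j}{\pi}.
\end{equation}
The function $\beta$ is entire and equals $1-\theta^2/2+O(\theta^3)$. Hence $\theta_{l+1}=\theta_l+O(\theta_l^2)$ extends analytically across $0$. So does $\tilde k$, and
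\begin{equation}\label{cusp}
\tilde k(\theta)=L+1-c\,\theta+O(\theta^2),\qquad c=\frac{L(L+1)}{2\pi}>0.
\end{equation}

\noindent\textit{Positivity.} The functions $\kappa_0$ and $\kappa_1$ have nonnegative Taylor coefficients with sum $1$. Thus $k$ has nonnegative summable coefficients and is holomorphic in the unit disc. By \eqref{cusp}, infinitely many coefficients are positive. If $|p_i\cdot p_j|<1$ for $i\ne j$, the positive semidefinite matrices $((p_i\cdot p_j)^n)$ tend to the identity. The gram matrix of every training set is therefore positive definite.

\medskip\noindent\textit{Eigenvalues for $L=1$.} We have $\kappa_1(X\cdot Y)=2\,\mathbb E\,(w\cdot X)_+(w\cdot Y)_+$ for standard Gaussian $w$, and $s_+=(s+|s|)/2$. On harmonics of even degree $n$, the kernel $|X\cdot Y|$ has eigenvalues proportional to $(-1)^{n/2}\Gamma(\frac{n-1}2)/\Gamma(\frac{n+d+2}2)$ \cite[\S2]{opr}. So the even eigenvalues of $\kappa_1$ are proportional to the squares of these numbers, and its odd eigenvalues vanish for $n\ge3$. The function $\kappa_1(X\cdot Y)$ is $C^2$ on $S$, and
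\[
\Delta\kappa_1=(1-u^2)\kappa_1''-d\,u\kappa_1'=\kappa_1-(d+1)u\kappa_0 .
\]
Hence $k_1=\cQ\kappa_1/(d+1)$, where $\cQ=d+2-\Delta$. The eigenvalues $\lambda_n$ of $k_1$ thus vanish for odd $n\ge3$, and for some $C_d>0$,
\begin{equation}\label{eig}
\lambda_n=C_d\,\bigl(n(n+d-1)+d+2\bigr)\,\frac{\Gamma(\frac{n-1}2)^2}{\Gamma(\frac{n+d+2}2)^2}\qquad(n\text{ even}).
\end{equation}

Now fix $p\in S$ and a training set $E$ whose inputs avoid $\pm p$. Let $\mathbf G$ be the gram matrix of $E$, and let $\mathbf k(X)$ be the vector of kernel values between $X$ and the inputs of $E$. Put
\[
k^E(X,Y)=k(X\cdot Y)-\mathbf k(X)^\top\mathbf G^{-1}\mathbf k(Y),\qquad R_0=k^E(p,p)>0.
\]
By block elimination, $F_{E\cup C}-F_E$ is the interpolant, for the kernel $k^E$, of the residual labels on $C$. In particular,
\begin{equation}\label{one}
F_{E\cup\{(p,y)\}}-F_E=\frac{y-F_E(p)}{R_0}\,k^E(\cdot,p).
\end{equation}
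Identify $p^\perp$ isometrically with $\R^d$, and use the chart $\psi(z)=(p+z)/|p+z|$.

Fix distinct points $z_1^0,\dots,z_N^0\in\R^d$. By Schoenberg's theorem \cite{sch}, $\sum b_ib_j|z_i^0-z_j^0|<0$ whenever $b\neq0$ and $\sum b_j=0$. So for each $y\in\R^N$ there is a unique solution $(\tau,b)$ of the \textit{flat system}
\begin{equation}\label{flat}
\tau-\sum_j|z_i^0-z_j^0|\,b_j=y_i\quad(1\le i\le N),\qquad\sum_jb_j=0.
\end{equation}

\begin{proposition}
Fix $J\ge1$. For small $\rho>0$ and $z=(z_i)$ near $z^0$, let $C$ have inputs $\psi(\rho z_i)$ and labels $F_E(\psi(\rho z_i))+y_i$. There are linear maps $\Phi_{\rho,z}:y\mapsto(m_\alpha)_{|\alpha|\le J}$, continuous in $(\rho,z)$, such that
\begin{equation}\label{far}
F_{E\cup C}-F_E=m_0\,k^E(\cdot,p)+\sum_{1\le|\alpha|\le J}\rho^{|\alpha|-1}m_\alpha H_\alpha+O(\rho^J|y|),
\end{equation}
uniformly in $z$ and on compact subsets of $S\setminus\{\pm p\}$. The $H_\alpha$ are fixed continuous functions on $S\setminus\{\pm p\}$. As $(\rho,z)\to(0,z^0)$, the maps $\Phi_{\rho,z}$ converge to the map $\Phi_0$ given through \eqref{flat} by
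\begin{equation}\label{phi0}
m_\alpha=\sum_jb_j(z_j^0)^\alpha\quad(\alpha\ne0),\qquad R_0m_0=\tau-\ell\Bigl(\sum_jb_jz_j^0\Bigr),
\end{equation}
where $\ell$ is a fixed linear form.
\end{proposition}

\begin{proof}
The term subtracted in $k^E$ is symmetric, and it is smooth near $(p,p)$. Together with \eqref{cusp}, this gives a linear form $\ell$ such that
\[
k^E(\psi(\rho z_i),\psi(\rho z_j))=R_0+c\rho\,\bigl(\ell(z_i)+\ell(z_j)-|z_i-z_j|\bigr)+O(\rho^2).
\]
Write $F_{E\cup C}-F_E=\sum_ja_jk^E(\cdot,\psi(\rho z_j))$. Put $m_0=\sum a_j$, $b=c\rho a$, and $m_\alpha=\sum b_jz_j^\alpha$ for $\alpha\neq0$. The interpolation equations become
\[
R_0m_0+\ell\Bigl(\sum_jb_jz_j\Bigr)-\sum_j|z_i-z_j|b_j+O\bigl(\rho(|m_0|+|b|)\bigr)=y_i,\qquad\sum_jb_j=c\rho\,m_0 .
\]
This linear system for $(m_0,b)$ converges to \eqref{flat} with the substitution \eqref{phi0}, and the limit is invertible. Hence $\Phi_{\rho,z}\to\Phi_0$ and $|a|=O(|y|/\rho)$. Taylor expansion of $k^E(X,\psi(\cdot))$ at $0$ to order $J$ gives \eqref{far}.
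\end{proof}

\subsection{Proof of Lemma 1}

Choose $r<\pi/2$ such that $W$ lies within angle $r$ of every unit vector $e$ in some neighborhood of the north pole. Let $P_n$ be the Gegenbauer polynomials of $S$, with $P_n(1)=1$. It suffices to show that $\int P_n(X\cdot e)\,d\mu(X)=0$ for all $n$ and all such $e$. Indeed, the homogeneous polynomials $e\mapsto\int(X\cdot e)^n d\mu$ then vanish on an open cone, so all moments of $\mu$ vanish. Fix $e$, and put $\sigma=(d-1)/2$.

\medskip\noindent\textit{Step 1: Reduction to one variable.} Let $X$ be at angle $\xi\in(0,r]$ from $e$, and let $Y$ be uniform among the points at angle $\phi\in(r,\pi-r)$ from $e$. The angle between $X$ and $Y$ is $\phi+a$, where $|a|\le\xi$ and
\[
\cos(\phi+a)=\cos\xi\cos\phi+s\sin\xi\sin\phi .
\]
Here $s$ has density $c_d(1-s^2)^{(d-3)/2}$ on $(-1,1)$. With $R_\phi(a)=\sin(\phi+a)/\sin\phi$, we have
\[
(1-s^2)\sin^2\xi=2(\cos a-\cos\xi)\,R_\phi(\tfrac{a-\xi}2)R_\phi(\tfrac{a+\xi}2),\qquad|ds|=\frac{R_\phi(a)}{\sin\xi}\,da.
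\]
The law of $a$ is therefore
\begin{equation}\label{law}
R_\phi(a)\bigl[R_\phi(\tfrac{a-\xi}2)R_\phi(\tfrac{a+\xi}2)\bigr]^{\frac{d-3}2}d\eta_\xi(a),\qquad
d\eta_\xi=c_d\frac{(2\cos a-2\cos\xi)^{\frac{d-3}2}}{\sin^{d-2}\xi}\,\mathbb I(|a|<\xi)\,da .
\end{equation}
Set $\eta_0=\delta_0$. The measures $\eta_\xi$ are even. Their masses are uniformly bounded, because \eqref{law} has mass one and $\cos r\le R_{\pi/2}\le1$ on $[-r,r]$.

Integrating \eqref{law} against $d\mu(X)$ gives a measure $\nu_\phi$ on $[-r,r]$. Integrating $\eta_\xi$ in the same way gives an even measure $\nu$. The formula
\[
\log R_\phi(a)=-ia+\log(1-e^{2i(\phi+a)})-\log(1-e^{2i\phi})
\]
continues $\nu_\phi$ holomorphically from $(r,\pi-r)$ to the upper half-plane. It also shows that, in total variation,
\begin{equation}\label{tv}
\|\nu_\phi-e^{-i\sigma a}\nu\|=O(e^{-2\Im\phi})\qquad(\Im\phi\to\infty).
\end{equation}

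The average of $P_n(X\cdot Y)$ over $Y$ is $P_n(\cos\xi)P_n(\cos\phi)$. Integrate this identity against $\mu$, continue it in $\phi$, divide by $P_n(\cos\phi)$ and let $\Im\phi\to\infty$. The result is a form of the Mehler--Dirichlet formula:
\begin{equation}\label{md}
\int P_n(X\cdot e)\,d\mu(X)=\hat\nu(n+\sigma),\qquad\hat\nu(z)=\int e^{-iza}\,d\nu(a).
\end{equation}
This holds for every finite signed measure in the cap of radius $r$. It remains to show that $\nu=0$.

\medskip\noindent\textit{Step 2: One hidden layer, $d$ even.} Let $\nu_1$ be the even measure that Step 1 associates with $(u(Y)+u(-Y))\,dY$ on the cap. Since $u$ vanishes outside the cap and its antipode, the Funk--Hecke formula gives $\lambda_n\hat\nu(n+\sigma)=\hat\nu_1(n+\sigma)$ for even $n$. By \eqref{eig}, $\lambda_n=\Lambda(n+\sigma)$, where
\[
\Lambda(z)=C_d\,(z^2-\sigma^2+d+2)\,\frac{\Gamma(\frac{z-\sigma-1}2)^2}{\Gamma(\frac{z+\sigma+3}2)^2}.
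\]
This function is holomorphic and polynomially bounded on $\Re z\ge\sigma+2$.

Carlson's theorem \cite[\S9.2]{boas} states that a function holomorphic on $\Re\zeta\ge0$, bounded by $Ce^{b|\zeta|}$ with $b<\pi$, and zero at $0,1,2,\dots$, is identically zero. Since $2r<\pi$, it applies to $\Lambda\hat\nu-\hat\nu_1$ with $z=\sigma+2+2\zeta$. If $\nu\ne0$, it follows that $\Lambda=\hat\nu_1/\hat\nu$ is an even meromorphic function.

But $\sigma$ is not an integer, so the denominator of $\Lambda$ is finite at the poles $z=\sigma+1-2j$ of the numerator. Thus $\Lambda$ has poles tending to $-\infty$, and none in $\Re z\ge\sigma+2$. It is not even, so $\nu=0$.

\medskip\noindent\textit{Step 3: Continuation of the deep kernel.} Let $L\ge2$. Averaging $u$ over the points at angle $\phi$ from $e$ gives
\begin{equation}\label{conv}
\int\tilde k(\phi+a)\,d\nu_\phi(a)=0\qquad(r<\phi<\pi-r).
\end{equation}
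To continue this identity, we must move the segment $\phi+[-r,r]$ past the branch points of $\tilde k$.

The functions $\theta_l$ of \eqref{angle} are real analytic and strictly increasing on $(0,\pi)$. They are thus holomorphic on a thin rectangle about $[\frac\pi2-r,\frac\pi2+r]$. The Riemann surface of the germ $\theta_l$ is second countable by the Poincar\'e--Volterra theorem. So the nonconstant function $\beta(\theta_l)$ equals $\pm1$ at only countably many of its points. Choose a small $s>0$ such that none of these points, for any $l<L$, lies over the line $\Im\theta=s$. The map $\cos:\C\setminus\pi\mathbb Z\to\C\setminus\{\pm1\}$ is a covering. By induction on $l$, all the $\theta_l$ continue from the rectangle along the ray $\frac\pi2+is+[0,\infty)$.

For $|\Im\theta|\ge s$ we have
\[
|\beta(\theta)|=\pi^{-1}|\cos\theta|\,|\pi-\theta+\tan\theta|\ge\pi^{-1}\sinh s\,(|\theta|-\pi-\coth s).
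\]
Also $\cosh\Im\theta'\ge|\cos\theta'|$ for every $\theta'$. Consider any chain of solutions of $\cos\theta_{l+1}=\beta(\theta_l)$ with $\Im\theta_0\ge s$. By induction, $|\beta(\theta_l)|$ and $|\Im\theta_{l+1}|$ tend to infinity with $|\theta_0|$, uniformly over the choice of branches. So for large $R$ the values $\pm1$ never occur over the quadrant $\{\Re\theta\ge R,\ \Im\theta\ge s\}$. The quadrant is simply connected, so all the $\theta_l$, and hence $\tilde k$, continue to it from the ray.

Move $\phi$ from $\pi/2$ to $\pi/2+is$, then along the ray, and then into the quadrant. By the identity theorem, \eqref{conv} holds for $\Re\phi>R+r$ and $\Im\phi>s$.

\medskip\noindent\textit{Step 4: The logarithm.} Let $\theta\to\infty$ in the sector $\pi/8<\arg\theta<3\pi/8$. Far out in the sector, write $\theta_l=\epsilon_l\omega_l$, with constant signs $\epsilon_l$ and $\Im\omega_l\to+\infty$. Then $\tan\theta_l\to i\epsilon_l$, and
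\begin{equation}\label{ratio}
\frac{\cos\theta_{l+1}}{\cos\theta_l}=\frac{\pi-\theta_l+\tan\theta_l}{\pi}.
\end{equation}
Since $\cos\theta_l\sim e^{-i\omega_l}/2$, we obtain $\exp(-i(\omega_{l+1}-\omega_l-i\log\omega_l))\to-\epsilon_l/\pi$. The far part of the sector is connected, so the exponent itself converges. By induction,
\[
\omega_l=\theta+il\log\theta+\mathrm{const}+o(1).
\]
By \eqref{angle} and \eqref{ratio}, $\tilde k(\theta)/\cos\theta$ is a sum of $L+1$ products over $j=0,\dots,L-1$. In each product, factor $j$ is $-\frac{\epsilon_j}\pi(\theta+ij\log\theta+\mathrm{const}+o(1))$. Hence $B(\theta)=2e^{i\theta}\tilde k(\theta)$ satisfies
\[
B(\theta)=C\Bigl(\theta^L+i\binom L2\theta^{L-1}\log\theta+C'\theta^{L-1}+o(\theta^{L-1})\Bigr),\qquad C\ne0.
\]
The coefficient of the logarithm is nonzero because $L\ge2$. By Cauchy's estimates, in any smaller sector,
\begin{equation}\label{der}
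B^{(n)}(\theta)\sim C_n\theta^{L-1-n}\quad\text{with }C_n\ne0,\qquad\text{for every }n\ge L+1.
\end{equation}

Put $d\nu'=e^{-i(\sigma+1)a}d\nu$ and $I(\phi)=\int B(\phi+a)\,d\nu'(a)$. Identity \eqref{conv} says that $\int B(\phi+a)e^{-ia}d\nu_\phi(a)=0$. By \eqref{tv}, $I$ decays exponentially in a smaller sector. So does $I^{(L+1)}$ on the ray $\arg\phi=\pi/4$.

Suppose that $\nu\ne0$, and let $N$ be least with $M_N=\int a^Nd\nu'\ne0$. Taylor's formula and \eqref{der} give
\[
I^{(L+1)}(\phi)=\frac{M_N}{N!}B^{(L+1+N)}(\phi)+O(|\phi|^{-N-3})\sim\frac{M_NC_{L+1+N}}{N!}\,\phi^{-N-2}.
\]
This contradicts exponential decay. Hence $\nu=0$. \qed

\subsection{Proof of Lemma 2}

Work on the sphere, with $W=\iota(V)$. Let $\mu$ be a signed measure on $W$ that annihilates $k_q$ for all $q\in\iota(O)$. Its potential $u$ is real analytic on $S\setminus(W\cup-W)$. This set is connected, being the union of $S_+\setminus W$, its antipode and a band about the equator. Since $u$ vanishes on $\iota(O)$, it vanishes outside $W\cup-W$. If $L\ge2$ or $d$ is even, Lemma 1 gives $\mu=0$, and the Hahn--Banach theorem finishes the proof.

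Let $L=1$ and let $d$ be odd. The full product in \eqref{P} acts on harmonics of degree $n$ by
\[
\prod_j(n+j)(n+d-1-j)=\bigl[(n-1)(n+1)\cdots(n+d)\bigr]^2.
\]
This vanishes at $n=1$. For even $n$ it equals $2^{d+3}\Gamma(\frac{n+d+2}2)^2/\Gamma(\frac{n-1}2)^2$. By \eqref{eig}, the full product maps $k_q$ to a nonzero constant multiple of $\cQ(\delta_q+\delta_{-q})$.

The operator $\cQ$ is one of the factors exactly when $j(d-1-j)=d+2$, that is, when $(j-1)(d-2-j)=4$. Both brackets are even, so this forces $j=3$ and $d=7$. In that case we cancel the injective operator $\cQ$. Thus, for every odd $d$,
\begin{equation}\label{green}
\cP k_q=C\,\cQ'(\delta_q+\delta_{-q}),\qquad C\neq0,
\end{equation}
where $\cQ'$ is $\cQ$ or $1$, and $\cP$ and $\cQ'$ are coprime polynomials in $\Delta$. In particular $K(\cdot,x)$ is admissible away from $x$, so the closed span lies in $\cE(V)$.

Conversely, let $u_+$ equal $u$ on $S_+$ and $0$ elsewhere. It is supported in $W$, and \eqref{green} gives $\cP u_+=C\cQ'\mu$. Choose polynomials $\mathcal A,\mathcal B$ in $\Delta$ with $\mathcal A\cP+\mathcal B\cQ'=1$. Then
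\[
\mu=\cP\bigl(\mathcal A\mu+C^{-1}\mathcal Bu_+\bigr).
\]
The distribution in parentheses is supported in $W$, and $\cP$ is formally self-adjoint. So $\mu$ annihilates every solution of $\cP F=0$ near $W$. The Hahn--Banach theorem gives the reverse inclusion. \qed

\subsection{Proof of Lemma 3}

\textit{Substitution.} Let $\cR^*\supset\cR$ be the set of examples that $\cR$ imitates. Suppose that some examples of a training set lie in $\cR^*$, and that a compact set $W$ avoids their inputs and the antipodes of these inputs. Replace these examples one at a time by nearby clusters from $\cR$, each time taking $E$ to be the rest of the current set. The total change of the predictor on $W$ can be made arbitrarily small. It follows that $(\cR^*)^*=\cR^*$. Since the predictor depends continuously on a single example, $\cR^*$ is also closed.

\medskip\noindent\textit{Pools (P2) and (P3).} There are a nonempty relatively open subset $\Omega\subset\iota(U)$ of a great $2$-sphere, and continuous functions $G_0<G_1$ on $\Omega$, whose graphs lie in $\cR^*$. For (P3) this is immediate. For (P2), take $\Omega$ in the image of the hyperplane, which is possible because $d\ge3$. At such points, both labels are limits of examples in the pool.

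Put $G_\lambda=(1-\lambda)G_0+\lambda G_1$. Let $\mathcal I$ be the set of $\lambda\in\R$ for which the graph of $G_\lambda$ over $\Omega$ lies in $\cR^*$. It is closed and contains $0$ and $1$.

Take $\lambda_0,\lambda_1,\lambda_2\in\mathcal I$ and $p\in\Omega$. Apply Proposition 1, with $J=1$ and any $E$, to the cross $\{0,\pm e_1,\pm e_2\}$ in the tangent plane of $\Omega$. Label the center by $G_{\lambda_0}$ and the points $\psi(\pm\rho e_j)$ by $G_{\lambda_j}$. The limiting labels are even under $z\mapsto-z$. By uniqueness in \eqref{flat}, so is $b$, and the first moments in \eqref{phi0} vanish.

Give each arm the weight $w/2$ and the center the weight $1-2w$, where
\[
w=\frac1{3-\sqrt2}\in\Bigl(\frac12,1\Bigr).
\]
The weights sum to one. The weighted sum of distances is $2w$ from the center and $1-2w+(1+\sqrt2)w=2w$ from an arm. Averaging \eqref{flat} with these weights therefore shows that $\tau$ is the weighted mean of the $y_i$. That is,
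\[
\tau=G_\lambda(p)-F_E(p),\qquad\lambda=w(\lambda_1+\lambda_2)+(1-2w)\lambda_0 .
\]
By \eqref{far} and \eqref{one}, $\cR^*$ imitates $(p,G_\lambda(p))$. As $p$ was arbitrary, $\lambda\in\mathcal I$.

The choice $\lambda_0=\lambda_2$ gives a point strictly between any two distinct points of $\mathcal I$, so the closed set $\mathcal I$ is an interval. The choice $\lambda_1=\lambda_2$ gives $\lambda_1+(2w-1)(\lambda_1-\lambda_0)$, so this interval has no endpoint. Hence $\mathcal I=\R$, and every point of $\Omega$ is free.

\medskip\noindent\textit{Pool (P1), Step 1: The location.} Let $G$ correspond to $g$. For some integer $A\ge1$ we have $|G(X)|\le CX_{d+1}^{-A}$. Consider the equator points $(v,0)$ with $v\in\mathcal C$. Near each of them, $G$ is defined throughout $S_+$ and is unbounded. The points near which it is unbounded above form a relatively closed set, as do the points near which it is unbounded below. One of these two sets has nonempty relative interior $\Omega$. Changing the sign of all labels if necessary, assume that it is the first.

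We show that each $p\in\Omega$ is free. Fix $E$ and a desired label $y_*$, and put
\[
m_*=(y_*-F_E(p))/R_0,\qquad J=A+2 .
\]
Choose the chart so that its last coordinate $z^{(d)}$ points north. For bounded $z$ with $z^{(d)}>0$ and small $\rho$,
\begin{equation}\label{growth}
|G(\psi(\rho z))|\le C(\rho z^{(d)})^{-A}.
\end{equation}

\noindent\textit{Step 2: A flat configuration.} We construct finite sets $Z_0\subset\{z^{(d)}=0\}$ and $Z_1\subset\{z^{(d)}>0\}$ such that the map $\Phi_0$ of $Z_0\cup Z_1$ has two properties.
\begin{enumerate}
\item[(i)] It is surjective on the label vectors that vanish on $Z_1$.
\item[(ii)] It annihilates a vector $y^0$ that vanishes on $Z_1$ and is strictly positive on $Z_0$.
\end{enumerate}
Choose $Z_1$ with distinct first coordinates, so that no nonzero polynomial of degree at most $J$ vanishes on it. We claim that the functions
\begin{equation}\label{list}
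z^\alpha\quad(|\alpha|\le J),\qquad|z-q|\quad(q\in Z_1)
\end{equation}
are linearly independent on $\R e_1\cup Z_1$. On the line, $|se_1-q|=((s-q^{(1)})^2+r_q^2)^{1/2}$ with $r_q>0$. Continue a linear relation vertically from $s=q^{(1)}$ to $s=q^{(1)}+ir_q$. Only the term of $q$ becomes singular, so its coefficient is zero. What remains is a polynomial vanishing on $Z_1$, which proves the claim.

By finite dimensionality, the functions \eqref{list} are independent on $Z'\cup Z_1$ for some finite $Z'\subset\R e_1$. So a coefficient vector $b$ on $Z'\cup Z_1$ can be given arbitrary sums against them. Prescribe the sum $0$ against the constant, any moments against the other monomials, and a common value $\tau$ against the distances. The labels that \eqref{flat} assigns to $(\tau,b)$ then vanish on $Z_1$. By \eqref{phi0}, property (i) holds for every finite $Z_0\supset Z'$.

For (ii), let $Z_0$ consist of the crosses $\{z,z\pm\delta e_1,z\pm\delta e_2\}$, $z\in Z'$. They lie in $\{z^{(d)}=0\}$ because $d\ge3$. Put the coefficient $4/\delta$ at each center and $-1/\delta$ at each arm. The functions \eqref{list} are smooth near $Z'$, so the sums against them are $O(\delta)$. Cancel these sums exactly by adding a vector of size $O(\delta)$ supported on $Z'\cup Z_1$. Let $y^0$ be the labels that \eqref{flat} assigns to the resulting $b$, with $\tau=0$.

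Then $\Phi_0y^0=0$, and $y^0=0$ on $Z_1$. On a given cross, that cross contributes $4$ to the label of its center and $2\sqrt2-2$ to the label of each arm. All other contributions are $O(\delta)$. Fixing a small $\delta$ proves (ii).

\medskip\noindent\textit{Step 3: Producing the labels by moving the inputs.} Enumerate $Z_0\cup Z_1$ as $(z_i^0)$, and identify points with their indices. By (i), there is $I\subset Z_0$ such that $\Phi_0$ restricted to $\R^I$ is an isomorphism. Let $\mathcal T$ be its inverse. Put $\eta=\frac12\min_{Z_0}y_i^0$ and $M=\rho^{-A-1}$.

Let $i\in Z_0$ and let $\rho$ be small. Since $\psi(\rho z_i^0)\in\Omega$, there is a point $z$ of the open upper half-space, within $\rho$ of $z_i^0$, at which $G(\psi(\rho z))/M>y_i^0+\eta$. Move $z$ in the direction $e_d$. At height $1$ the ratio $G/M$ is $O(\rho)$, by \eqref{growth}. By continuity, there is a subsegment $z_i(s_i)$, $-1\le s_i\le1$, on which
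\[
G(\psi(\rho z_i(s_i)))/M=y_i^0+\zeta_i(s_i),\qquad|\zeta_i|\le\eta,\qquad\zeta_i(\pm1)=\pm\eta .
\]
On this subsegment $G\ge\eta M$, so \eqref{growth} bounds its height by $O(\rho^{1/A})$. It therefore shrinks to $z_i^0$ as $\rho\to0$.

For $i\in Z_0\setminus I$, fix $s_i$ with $\zeta_i(s_i)=0$. For $i\in Z_1$, use the point $z_i^0$ itself, where $G/M=O(\rho)$. We obtain clusters $C(s)\subset\cR$ indexed by $s\in[-1,1]^I$. Their residual labels are $My(s)$, where
\[
y(s)=y^0+(\zeta_i(s_i))_{i\in I}+O(\rho).
\]
By Proposition 1 and property (ii), the continuous map
\[
\Psi(s)=\mathcal T\bigl[\Phi_{\rho,z(s)}\,y(s)-(m_*/M,0,\dots,0)\bigr]
\]
satisfies $\Psi_i(s)=\zeta_i(s_i)+o(1)$, uniformly in $s$. For small $\rho$, we thus have $\pm\Psi_i>0$ on the face $s_i=\pm1$, for every $i\in I$. The Poincar\'e--Miranda theorem \cite{kulpa} states that a continuous map of the cube with these signs has a zero.

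At a zero, the cluster $C(s)$ has $m_0=m_*$ and $m_\alpha=0$ for $1\le|\alpha|\le J$. By \eqref{far},
\[
F_{E\cup C(s)}-F_E=m_*k^E(\cdot,p)+O(\rho^JM)=m_*k^E(\cdot,p)+O(\rho).
\]
By \eqref{one}, $\cR$ imitates $(p,y_*)$. For every pool, then, $\Omega$ consists of free points, and it contains a great-circle arc. \qed

\subsection{Proof of Lemma 4}

Parametrize the great circle by $\gamma(s)=p\cos s+p'\sin s$. On a small complex disc $\mathbb D$ about $0$, we have $|X\cdot\gamma(s)|<1$ for all $X\in W$. So $\int k(X\cdot\gamma(s))\,d\mu(X)$ is holomorphic on $\mathbb D$ for every signed measure $\mu$ on $W$.

By \eqref{cusp} and the identity $\theta=2\arcsin\sqrt{(1-\cos\theta)/2}$, we have $k(u)=\chi(\sqrt{1-u})$ near $u=1$. Here $\chi$ is holomorphic near $0$ and $\chi'(0)\ne0$. For $q$ near $p$ and off the great circle, $q\cdot\gamma(s)=r_q\cos(s-s_q)$, with $r_q<1$ near $1$ and $s_q$ near $0$.

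Shrink $\mathbb D$, and then choose $O$, so that two conditions hold for all such $q\in O$. First, both square roots of $1-q\cdot\gamma(s)$ lie in the domain of $\chi$ for $s\in\mathbb D$. Second, the zeros of $1-q\cdot\gamma(s)$ in $\mathbb D$ are exactly the two simple zeros $s_q\pm i\operatorname{arccosh}(1/r_q)$.

Take $q_1,\dots,q_N\in O$ off the great circle and with distinct $s_{q_j}$. Such tuples are dense. By the Hahn--Banach theorem in $C(W)\times\R^N$, it suffices to show that a relation
\[
\int_Wk(X\cdot\gamma(s))\,d\mu(X)+\sum_ja_j\,k(q_j\cdot\gamma(s))=0\qquad(s\in\mathbb D\cap\R)
\]
forces $a=0$. Continue the relation vertically from $s_{q_j}$ to $s_{q_j}+i\operatorname{arccosh}(1/r_{q_j})$. The derivative of $k(q_j\cdot\gamma(s))$ is unbounded at the endpoint. Every other term is holomorphic near the closed segment. Hence $a_j=0$. \qed

\subsection{Proof of Theorem 1 and Its Corollaries}

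\begin{proof}[Proof of Theorem 1]
Part (a) is Lemma 2 with $O=\R^d\setminus V$.

For (b), let $V'$ be the union of $V$ and the inputs of $D_0$. It is a test region because $d\ge2$. Extend $h$ to $V'$ by the labels of $D_0$. The added points are isolated and constants are admissible, so $h\in\cE(V')$. Pass to the sphere, where $h$ becomes $H$, and put $W=\iota(V')$.

By Lemma 3 there is a short arc $\gamma$ of free points, in the closure of $\iota(U)$, that avoids $W\cup-W$. Fix $p\in\gamma$. Take the neighborhood $O$ of Lemma 4, small enough to avoid $W\cup-W$. The set $O\cap\iota(U)$ is nonempty and open.

By Lemma 2, a combination of finitely many $k_{q_j}$, with $q_j\in O\cap\iota(U)$, approximates $H$ on $W$ as closely as we wish. Perturb the $q_j$ so that they are distinct and Lemma 4 applies to them. Then remove the error at the inputs of $D_0$ by adding a combination of their kernel functions. This multiplies the uniform error by at most a constant depending only on $D_0$. We obtain $F_1$ that fits $D_0$ exactly and satisfies $\sup_W|F_1-H|<\varepsilon'$, for any given $\varepsilon'>0$.

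Choose labels $y_j$ with $(q_j,y_j)\in\cR$. For any $\delta>0$, Lemma 4 gives a combination $F_2$ of kernel functions at distinct points $p_1,\dots,p_m\in\gamma$ such that
\[
\sup_W|F_2|<\delta,\qquad|F_1(q_j)+F_2(q_j)-y_j|<\delta\quad\text{for all }j.
\]
On the training set $D_0\cup\{(q_j,y_j)\}_j$, the residuals of $F_1+F_2$ are smaller than $\delta$. This set does not depend on $\delta$, so the interpolant $F_3$ of these residuals is uniformly $O(\delta)$. For small $\delta$, the function $F=F_1+F_2+F_3$ is within $2\varepsilon'$ of $H$ on $W$. By uniqueness of interpolation, $F$ is the predictor of
\[
D_0\cup\{(q_j,y_j)\}_j\cup\{(p_i,F(p_i))\}_i .
\]
The $p_i$ are free. By the substitution of \S A.4, we may replace their examples by clusters from $\cR$, changing the predictor on $W$ by less than $\varepsilon'$. Taking $3\varepsilon'\max_V|\hat x|<\varepsilon$ proves (b).

For (c), let $f$ be a polynomial of degree $m\ge2$ with leading form $f_m$. In the coordinates $X=(\omega\cos s,\sin s)$, with $|\omega|=1$,
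\[
\Delta=\partial_s^2-(d-1)\tan s\,\partial_s+\cos^{-2}s\,\Delta_\omega,\qquad F=s^{1-m}\bigl(f_m(\omega)+s\,b(s,\omega)\bigr),
\]
where $b$ is smooth up to $s=0$. Each factor of $\cP$ preserves this form of expansion. It replaces the leading power $s^{-n}$, $n\ge1$, by $-n(n+1)s^{-n-2}$. So $\cP F$ is not identically zero. Being analytic on $S_+$, it vanishes on no open set. But every element of $\cE(V)$ solves $\cP F=0$ in the interior of $\iota(V)$, in the sense of distributions. Hence $f\notin\cE(V)$.
\end{proof}

\begin{proof}[Proof of Corollary 1]
Let $h$ lie in the asserted set of limits. For large $t$, apply Theorem 1(b) with $V=\{|x|\le t/2\}$ and $\varepsilon=1/t$. In setting (i), use the pool (P1) on the stated truncated cone. In setting (ii), use (P3) on the open unit ball about $-tv$, with $g_0=g$ and $g_1=g+1/t$. Then $f_{D_t}\to h$ locally uniformly.

Conversely, every limit is continuous. If $L=1$ and $d$ is odd, it solves $\cP F=0$ in the sense of distributions, by Theorem 1(a). It is then smooth by elliptic regularity. The last assertion follows from Theorem 1(c).
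\end{proof}

\begin{proof}[Proof of Corollary 2]
Let $(h_j)$ list each element of a countable dense subset of $\cE(V)$ infinitely often. Repeated use of Theorem 1(b) gives nonempty training sets $D_1\subset D_2\subset\dots\subset\cR$ with $\sup_V|f_{D_j}-h_j|<1/j$. We use the distribution
\[
\sum_j(\varepsilon_j-\varepsilon_{j+1})\operatorname{Unif}(D_j),\qquad \varepsilon_1=1,\quad 0<\varepsilon_{j+1}\le\varepsilon_j/2 .
\]
Each example of $D_j$ has mass at least $\varepsilon_j/(2|D_j|)$. Given $\varepsilon_j$, choose $n_j$ so that $n_j$ draws include all of $D_j$ with probability at least $1-2^{-j}$. Then choose $\varepsilon_{j+1}\le2^{-j}/n_j$. With probability at least $1-2^{1-j}$, the set formed by the first $n_j$ draws is exactly $D_j$. By the Borel--Cantelli lemma, this holds almost surely for all large $j$. Repeated examples do not change the interpolant, so the predictors include $f_{D_j}$ for all large $j$.
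\end{proof}

\end{document}
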